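# A Dichotomy for the Coefficients in Strong IP Formulations of Constraint Satisfaction Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An integer formulation is a $\frac1\lambda$-relaxation if it cuts off every point with denominator $\lambda$ outside the integer hull. Hojny gave examples in which such formulations need exponentially large coefficients. We determine which types of constraints cause large coefficients. Fix any set of constraint types over a finite domain, and encode solutions by assignment variables. Then exactly one of two cases occurs. Either the integer hull of every instance is described by $\{0,\pm1\}$-inequalities, each involving at most two of the original variables. Or, for every $\lambda\ge3$, the $\frac1\lambda$-relaxations of instances with $n$ variables need integer coefficients of size $n^{\Theta(n)}$ in the worst case. For $\lambda=2$ and Boolean constraints, we prove a dichotomy with a different boundary, provided that projections are allowed or every constraint is a linear inequality.

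## 1. Introduction

Many integer programming (IP) models are assembled from a few types of constraints, such as precedences, conflicts, or partitioning equations. A single constraint is easy to formulate with small coefficients. Strengthening the model, however, requires inequalities that combine many constraints, and their coefficients may be too large for a solver to handle reliably. Compare, for example,

$$\{x\in\{0,1\}^V: x_u\le x_v,\ (u,v)\in A\}\quad\text{and}\quad\{x\in\{0,1\}^V: x_u+x_v\le1,\ \{u,v\}\in E\}.$$

The first system, with box constraints, describes its integer hull. The second leads to the stable set polytope.

Hojny [9] measures strength by lattice refinements. A $\frac1\lambda$-relaxation has to agree with the integer hull on all points with denominator $\lambda$. For $\lambda=1$, ternary coefficients (that is, coefficients in $\{0,\pm1\}$) always suffice. For $\lambda=2$, he exhibits a set that needs coefficients of ratio $\Omega(2^{n/2})$. His method starts from a complete facet description, and he asks for bounds that do not need one. Trade-offs with the number of inequalities appear in [10]. Threshold functions and facets of arbitrary 0/1-polytopes can require coefficients $n^{\Theta(n)}$, see [1, 8, 17], and [4] for related distance bounds. These results concern specially constructed sets, and do not tell us what to expect from a given kind of model. We therefore ask:

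**(Q1)** Which constraint types admit strong formulations with small coefficients, and how large must the coefficients be for the others?

**(Q2)** How does the answer depend on the strength $\lambda$?

In Section 2, we answer (Q1) for every $\lambda\ge3$ and every set of constraint types over a finite domain, in the usual encoding by assignment variables. The worst-case size of the integer coefficients is either $1$ or $n^{\Theta(n)}$. Thus, neither polynomial nor singly exponential growth occurs. In the first case, we obtain an explicit description of the integer hull. Which case holds depends only on the edges and triangular faces of instances of bounded size. In particular, it is the same for all $\lambda\ge3$.

Section 3 treats the remaining value $\lambda=2$ in (Q2) for Boolean constraints. If projections are allowed, or if every constraint is a linear inequality, the same two growth rates occur, but the boundary moves.

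The closest classifications we know concern computational complexity. They go back to Schaefer [14]. Takhanov [15] classified linear optimization over the sets considered here, solving the tractable cases via perfect graphs, and Kolmogorov and Živný [12] extended his result to valued constraints. Our equivalence of pairs of values is a polyhedral analogue of the auxiliary graphs in these two papers. We do not use their theorems, and our results need no complexity assumption. Other borrowed ideas are credited where they occur.

## 2. A Dichotomy for Coefficients in Strong Formulations

Let $\mathcal L_\lambda:=\{0,\frac1\lambda,\dots,\frac\lambda\lambda\}$.

**Definition 1** (cf. [9]). A *$\frac1\lambda$-relaxation* of $Y\subseteq\{0,1\}^N$ is a system $Ay\le b$ whose solutions in $\mathcal L_\lambda^N$ are exactly the points of $\mathcal L_\lambda^N\cap\operatorname{conv}(Y)$. We denote by $\kappa_\lambda(Y)$ the least $c\ge1$ for which such a system exists with integral $A$ and $|A_{ij}|\le c$ for all $i,j$.

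Cramer's rule and Hadamard's inequality give $\kappa_\lambda(Y)\le N^{N/2}$, see [17]. Every inequality of a $\frac1\lambda$-relaxation is valid for $Y$. For a lower bound, it thus suffices to find one point of $\mathcal L_\lambda^N\setminus\operatorname{conv}(Y)$ that no valid inequality with small coefficients cuts off.

A *language* $\Gamma$ is a set of relations over a finite domain $D$. A *formula* on a finite set $V$ of variables is a finite conjunction of constraints $(x_{v_1},\dots,x_{v_r})\in R$ with $R\in\Gamma$. Variables may be repeated or left unconstrained. The solution set $X\subseteq D^V$ of a formula is called *definable*.

We encode $x\in D^V$ by $e(x)\in\{0,1\}^{V\times D}$, where $e(x)_{v,a}=1$ if and only if $x_v=a$. Let $P(X):=\operatorname{conv}e(X)$, and let $\kappa_\lambda(\Gamma,n)$ be the maximum of $\kappa_\lambda(e(X))$ over all definable $X\subseteq D^n$. We transfer the terms *face*, *edge* and *adjacent* from $P(X)$ to $X$. Note that forbidding some values of some variables yields a face.

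**Definition 2.** Let $\approx$ be the smallest equivalence relation on ordered pairs of distinct values such that $(x_u,y_u)\approx(x_v,y_v)$ whenever $x,y$ are adjacent in a definable set and differ at $u$ and at $v$. A *conflict* is a triangular face $\{t^0,t^1,t^2\}$ together with variables $i,j$ such that

$$t^0_i=t^2_i\ne t^1_i\quad\text{and}\quad t^0_j=t^1_j\ne t^2_j .$$

The language is *wild* if some definable set has a conflict with $(t^0_i,t^1_i)\approx(t^1_i,t^0_i)$. Otherwise, it is *tame*.

**Example 3.** Let $D$ be linearly ordered and let all relations be closed under componentwise minimum and maximum, as for precedence constraints. Two incomparable solutions have the same midpoint as their minimum and maximum, so they are not adjacent. Hence, $\approx$ preserves the orientation of pairs, and $\Gamma$ is tame.

The coloring constraint $x_u\ne x_v$ on $\{1,2,3\}$ is wild. Its edge $\{(1,2),(2,1)\}$ gives $(2,1)\approx(1,2)$, and the face $\{(2,3),(1,3),(2,1)\}$ is a conflict.

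For $p\in\mathbb R^{V\times D}$ and $A\subseteq D$, write $p_v(A):=\sum_{a\in A}p_{v,a}$. If $x_u\in A$ implies $x_v\in B$ for all $x\in X$, then

$$p_u(A)\le p_v(B) \tag{1}$$

is valid for $P(X)$. We allow $u=v$ and $B=\emptyset$. Let $H(X)$ be the set of all $p\ge0$ that satisfy $p_v(D)=1$ for $v\in V$ and all these inequalities.

**Theorem 4.** *Let $\Gamma$ be a language over a finite domain $D$.*

*(i) If $\Gamma$ is tame, then $P(X)=H(X)$ for every definable $X$. In particular, $\kappa_\lambda(\Gamma,n)=1$ for all $\lambda$ and $n$.*

*(ii) If $\Gamma$ is wild, there are $c>0$ and $n_0$ such that, for all $\lambda\ge3$ and $n\ge n_0$,*

$$n^{cn}\le\kappa_\lambda(\Gamma,n)\le(|D|n)^{|D|n/2}.$$

### 2.1. Ternary Descriptions for Tame Languages

We decompose $X$ in the manner of Gallai's theory of transitive orientations [6]. In the next three lemmas, $X\subseteq D^V$ is arbitrary, and we call its elements solutions.

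An *arc* is a triple $(v,a,b)$, where $a\ne b$ are values that $v$ takes in $X$. The arcs of a pair $(x,y)$ of solutions are the triples $(v,x_v,y_v)$ with $x_v\neq y_v$. Every arc belongs to an adjacent pair, because the face $\{x\in X:x_v\in\{a,b\}\}$ has a connected graph.

Partition the arcs into *classes*, as finely as possible, such that the arcs of each ordered adjacent pair lie in one class. Reversing the arcs of a class $\gamma$ gives a class $\gamma^{-1}$, possibly equal to $\gamma$. We call $\gamma\cup\gamma^{-1}$ a *color*. For a set $S$ of arcs, define

$$(x\circ_S y)_v:=\begin{cases}y_v,&\text{if }(v,x_v,y_v)\in S,\\ x_v,&\text{otherwise.}\end{cases}$$

**Lemma 5.** *If $S$ is a union of classes and $x,y\in X$, then $x\circ_Sy\in X$.*

*Proof.* Let $z^*:=x\circ_Sy$ and let $F$ be the face $\{z\in X:z_v\in\{x_v,y_v\}\text{ for all }v\}$. Each variable that is non-constant on $F$ has two values there, and thus a color. An edge of $F$ changes variables of one color only.

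Choose $z\in F$ that agrees with $z^*$ in as many variables as possible. This objective is linear in $e(z)$. Suppose $z_v\ne z_v^*$. Let $\gamma$ be the class of $(v,z_v,z^*_v)$, and let $J$ be the set of variables of color $\gamma\cup\gamma^{-1}$.

If $S$ contains both or neither of $\gamma$ and $\gamma^{-1}$, then $z^*$ agrees on $J$ with some $z'\in\{x,y\}$. The vector $e(z')-e(z)$ is a conic combination of the edge directions of $F$ at $z$. The terms supported on $J$ sum to its restriction to $J$, on which the objective is positive. So one of these edges improves $z$.

Otherwise, $S$ contains exactly one of the two classes. For every $u\in J$, the arc of $u$ in $F$ that ends in $z^*_u$ lies in this class, which is therefore $\gamma$. Since $v$ is non-constant on $F$, some edge of $F$ leaving $z$ changes $v$. All its arcs lie in $\gamma$, so it improves $z$. Both cases contradict the choice of $z$. $\square$

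We will also use that an edge shares its midpoint with no other pair of vertices:

$$\text{if } x,y \text{ are adjacent, } x',y'\in X, \text{ and } \{x'_v,y'_v\}=\{x_v,y_v\} \text{ for all } v, \text{ then } \{x',y'\}=\{x,y\}. \tag{2}$$

For a color $S$, let $I(S)$ be the set of variables occurring in $S$, and let $M_v(S)$ be the set of values of $v$ occurring in $S$. A solution $z$ is *active* for $S$ if $z_v\in M_v(S)$ for some $v\in I(S)$.

**Lemma 6.** *Let $S$ be a color.*

*(a) If $z$ is active for $S$, then $z_v\in M_v(S)$ for all $v\in I(S)$.*

*(b) If $a,a'\in M_v(S)$ and $(v,a,a')$ has color $S'\ne S$, then $I(S')\subseteq I(S)$ and some solution is not active for $S'$.*

*(c) If $z,z'$ are active for $S$, then replacing $z_v$ by $z'_v$ for all $v\in I(S)$ yields a solution.*

*Proof.* Call values $a,b$ of $v$ *joined* if $(v,a,b)\in S$. Say that $z$ *sees* $(v,a,b)\in S$ if $z_v$ is joined to $a$ or to $b$. We claim that every solution $z$ sees all arcs of $S$ or none.

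Seeing is invariant under reversing an arc. So it suffices to prove the claim for the arcs of one adjacent pair $(x,y)$ of color $S$. Let $N$ be the set of arcs outside $S$. By Lemma 5,

$$y':=((z\circ_Sy)\circ_Nx)\circ_Ny\in X.$$

If $x_v=y_v$, then $y'_v=y_v$. If $x_v\ne y_v$, there are three cases.

- If $z_v$ is equal or joined to $y_v$, the first operation produces $y_v$, and the others keep it.
- Otherwise, if $z_v$ is joined to $x_v$, the first two operations keep $z_v$, and the third produces $y_v$.
- If $z_v$ is joined to neither, the second operation produces $x_v$, and the third keeps it.

Thus, $y'_v=y_v$ if $z$ sees $(v,x_v,y_v)$, and $y'_v=x_v$ otherwise. Exchanging $x$ and $y$ gives a solution $x'$ with the opposite choices. By (2), $y'\in\{x,y\}$, which proves the claim.

An active solution sees an arc containing its own value. It therefore sees all arcs of $S$, which gives (a).

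For (b), choose $b$ joined to $a$. A solution with value $a'$ at $v$ is active and sees $(v,a,b)$. Hence, $b$ is also joined to $a'$. Take adjacent $x,y$ with $x_v=a$ and $y_v=b$. With respect to $S'$, the solution $x$ is active. The solution $y$ is not, since it does not see $(v,a,a')$. By (a), they differ on all of $I(S')$. Their arcs lie in $S$, so $I(S')\subseteq I(S)$.

For (c), let $U$ be the union of the colors of the arcs $(v,z_v,z'_v)$ with $v\in I(S)$. By (a) and (b), only variables of $I(S)$ occur in $U$. So the required vector is $z\circ_Uz'\in X$. $\square$

**Lemma 7.** *If $X$ has no conflict, then any two edges with a common arc change the same variables.*

*Proof.* Let $(v,a,b)$ be the arc. Intersect the face of $P(X)$ given by $x_v\in\{a,b\}$ with the hyperplane $p_{v,a}=\frac12$. The vertices of this section correspond to the edges with this arc, and its edges come from two-dimensional faces. Since its graph is connected, we may assume that our two edges lie in a common two-dimensional face.

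Such a face projects injectively onto two binary coordinates, so it is a parallelogram or a triangle. In a parallelogram, both diagonals carry the same pair of values of $v$. Hence, the two edges are opposite, and they are translates of each other. In a triangle, the edges are $\{x,y\}$ and $\{x',y\}$ with $x_v=x'_v\ne y_v$. If only one of them changed a variable $u$, say $x_u=y_u\ne x'_u$, then $(t^0,t^1,t^2)=(x,y,x')$ and $(i,j)=(v,u)$ would be a conflict. $\square$

*Proof of Theorem 4(i).* We show $H(X)\subseteq P(X)$ for every face $X$ of a definable set, by induction on $|X|$. Inequalities (1) with $B=\emptyset$ force unused values to have weight $0$. This settles $|X|\le1$, so let $|X|\ge2$ and $p\in H(X)$.

For each color $S$, fix an active solution $m$. Abbreviate $I=I(S)$ and $M_v=M_v(S)$, and consider the faces

$$X_1:=\{z\in X: z_v\in M_v \text{ for } v\in I,\ z_v=m_v\text{ for }v\notin I\},$$

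$$X_2:=\{z\in X: z_v\notin M_v\setminus\{m_v\}\text{ for }v\in I\}.$$

Since $|M_v|\ge2$ for $v\in I$, we have $X_2\ne X$.

*Case 1: $X_1\ne X$ for some color.* By Lemma 6(a) and (1), the number $t:=p_v(M_v)$ is the same for all $v\in I$.

Obtain $p^2$ from $p$ by moving the weight of $M_v$ to $m_v$ for each $v\in I$. By Lemma 6, the corresponding map on values sends $X$ into $X_2$. Taking preimages of $A$ and $B$ therefore turns each inequality (1) for $X_2$ into one for $X$. Hence, $p^2\in H(X_2)=P(X_2)$. If $t=0$, we are done.

Otherwise, let $p^1_v$ be the restriction of $p_v/t$ to $M_v$ for $v\in I$, and let $p^1_v=e(m)_v$ for $v\notin I$. Suppose that $z_u\in A$ implies $z_v\in B$ on $X_1$. If $u,v\in I$, then $z_u\in A\cap M_u$ implies $z_v\in B\cap M_v$ on $X$ by Lemma 6, so $p^1$ satisfies (1). If $u\notin I$ or $v\notin I$, this variable is constant on $X_1$. Then (1) holds because $p^1$ is supported on values that occur in $X_1$, by Lemma 6(c). Hence, $p^1\in H(X_1)=P(X_1)$.

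Draw independent random solutions $z^1\in X_1$ and $z^2\in X_2$ whose encodings have means $p^1$ and $p^2$. With probability $t$, the solution $z^2$ is active. In this event, replace its entries on $I$ by those of $z^1$. The result lies in $X$ by Lemma 6(c), and its encoding has mean $p$.

If Case 1 does not apply, every solution is active for every color $S$, and all variables outside $I(S)$ are constant. By Lemma 6(b), all arcs then have the same color $\gamma\cup\gamma^{-1}$.

*Case 2: $\gamma=\gamma^{-1}$.* Every arc $(v,a,b)$ satisfies $(a,b)\approx(b,a)$. Since $\Gamma$ is tame, $X$ has no conflict. As there is only one class, Lemma 7 shows that every edge changes all variables of $I$. Fixing one $v\in I$ thus leaves a face without edges, so the value of $v$ determines the solution. By (1), the weight $p_{v,x_v}$ of a solution $x$ does not depend on $v\in I$. These weights express $p$ as a convex combination of $e(X)$.

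*Case 3: $\gamma\ne\gamma^{-1}$.* For values of $v$, write $a\to b$ if $(v,a,b)\in\gamma$. This defines a tournament. By Lemma 5, $X$ is closed under $x\vee y:=x\circ_\gamma y$ and $x\wedge y:=x\circ_{\gamma^{-1}}y$. We show that the tournaments are transitive; see [11] for a related reduction from tournaments to linear orders.

Say that $z\in X$ *closes* $(v,a,b)\in\gamma$ if $b\to z_v\to a$. For an adjacent pair $(x,y)$ with arcs in $\gamma$, put

$$x':=((z\wedge x)\wedge y)\vee x,\qquad y':=((z\vee y)\vee x)\wedge y.$$

Unless $z_v\to x_v$, the first operation in $x'$ gives $x_v$, and this value is kept. If $z_v\to x_v$, the result is $y_v$ when $y_v\to z_v$, and $x_v$ otherwise. The computation for $y'$ is dual. So $(x',y')$ arises from $(x,y)$ by exchanging the entries on the arcs closed by $z$. By (2), $z$ closes all arcs of $(x,y)$ or none, and hence all arcs of $\gamma$ or none. But $z$ does not close an arc containing its own value. Thus, no tournament has a directed triangle, and we write $<$ for $\to$.

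We finish by the classical threshold rounding. Choose $\theta\in(0,1]$ uniformly, and let $z_v$ be the largest value $a$ with $p_v(\{b:b\ge a\})\ge\theta$. Then $e(z)$ has mean $p$. For $u\in V$, let $m^u\in X$ be the componentwise minimum of all $x\in X$ with $x_u\ge z_u$. On $X$, the condition $x_u\ge z_u$ implies $x_v\ge m^u_v$. Hence, (1) gives $z_v\ge m^u_v$ for all $v$. Since also $m^u_u\ge z_u$, we obtain $z=\bigvee_u m^u\in X$. $\square$

### 2.2. Stable Sets in Sparse Graphs

The lower bound will be transferred from stable set polytopes $\operatorname{STAB}(G)$. Graphs whose fractional chromatic number has a large denominator are constructed in [3, 5, 16]. For our transfer, we need linearly many edges and a point with denominator $3$. As in [9], the *$\rho$-value* of an inequality is the largest ratio of the absolute values of two non-zero coefficients. For integral coefficients, it is a lower bound on their maximum absolute value.

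**Proposition 8.** *For all large $n$, there is a graph $G$ with $n$ nodes and at most $5n$ edges such that $\frac13\mathbf 1\notin\operatorname{STAB}(G)$, and every valid inequality that cuts off $\frac13\mathbf 1$ has $\rho$-value at least $n^{n/2}2^{-O(n)}$.*

The proof rests on a badly conditioned system whose rows have short descriptions. The use of subcubes and parities to force growth is adapted from Håstad [8].

Let $k\ge2$, $K:=\{0,\dots,k-1\}$ and $C:=\{*\}\cup(\{0,1\}\times K\times K)$. We view a vector in $\mathbb R^C$ as three *blocks*, which are matrices of order $1$, $k$ and $k$.

**Lemma 9.** *There are $T\subseteq\{0,\pm1\}^C$ and $W\ge k^{2k^2}2^{-O(k^2)}$ with the following properties.*

*(a) Some $w\in\mathbb R^C$ satisfies $w^\top\tau>0$ for all $\tau\in T$.*

*(b) Every such $w$ satisfies $0<Ww_*\le\|w\|_1$.*

*(c) A Boolean circuit with $k\log^{O(1)}k$ gates maps its inputs onto $T$. It outputs each block in the form $\varepsilon rc^\top$, with a sign $\varepsilon$ and binary vectors $r,c$.*

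*Proof.* Identify a number in $K$ with the set of positions of its binary ones. For $\alpha\in K\setminus\{0\}$ and $\zeta\subseteq\alpha$, let $B(\alpha,\zeta):=\{i\in K:i\cap\alpha=\zeta\}$.

Number the triples $(\alpha,\beta,g)$ with $\alpha,\beta\in K\setminus\{0\}$ and $g\in\{0,1\}$ lexicographically by $s=1,2,\dots$. The *rectangles of step $s$* are the sets

$$\{g\}\times B(\alpha,\zeta)\times B(\beta,\zeta')\quad\text{with }|\alpha\setminus\zeta|\text{ and }|\beta\setminus\zeta'|\text{ even}.$$

There are $q_s:=2^{|\alpha|+|\beta|-2}$ of them, and they are disjoint. Let $L_s$ be their union, and let $L_0:=\{*\}$. Writing $\chi$ for incidence vectors, let $T$ consist of $\chi(L_0)$ and of $\chi(R)-\chi(L_{s-1})$ for every $s$ and every rectangle $R$ of step $s$.

(a) For $\alpha\in K$, let $h_\alpha\in\mathbb R^K$ be the incidence vector of $\{i:\alpha\subseteq i\}$. These vectors form a triangular basis. By inclusion–exclusion,

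$$\chi(B(\alpha,\zeta))=\sum_{\zeta\subseteq\alpha'\subseteq\alpha}(-1)^{|\alpha'\setminus\zeta|}h_{\alpha'}.$$

Let $M>0$ and $w_*=1$. Define block $g$ of $w$ by its inner products with the matrices $h_\alpha h_\beta^\top$. This product is $M^s$ if $(\alpha,\beta,g)$ is step $s$, and it is $0$ if $\alpha=0$ or $\beta=0$. As $M\to\infty$, a rectangle $R$ of step $s$ has weight $w(R)=M^s+O(M^{s-1})$, whereas $w(L_{s-1})=O(M^{s-1})$. So every large $M$ works.

(b) We have $w_*>0$. Summing over the rectangles of step $s$ gives $w(L_s)>q_s\,w(L_{s-1})$. Thus, we can take $W:=\prod_sq_s$. Let $d=\lfloor\log_2k\rfloor$. Each position $l\in\{0,\dots,d-1\}$ belongs to at least $(k-2^l)/2$ elements of $K$, so $\sum_{\alpha\in K}|\alpha|\ge(d-1)k/2$. Therefore,

$$\log_2W=4(k-1)\sum_{\alpha\in K}|\alpha|-4(k-1)^2\ge2k^2\log_2k-O(k^2).$$

(c) Both $R$ and $L_{s-1}$ are product sets, and they lie in different blocks. So every block has the stated form. The input of the circuit encodes $(\alpha,\beta,g,\zeta,\zeta')$, and inputs that describe no rectangle are mapped to $\chi(L_0)$. Each of the $O(k)$ output bits can be computed from the input and its own index in time polynomial in $\log k$. It therefore has a circuit of size $\log^{O(1)}k$. $\square$

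*Proof of Proposition 8.* Fix $w$ as in Lemma 9(a). For $v\in C$, choose $\sigma_v\in\{\pm1\}$ with $w_v=-\sigma_v|w_v|$. Let $v$ lie in row $i$ and column $j$ of a block $\varepsilon rc^\top$ of the output $\tau$. Put $\eta=1$ if $\sigma_v\varepsilon=-1$, and $\eta=0$ otherwise. Then

$$\sigma_v\tau_v=\ell_v^1\ell_v^2-\ell_v^3,\qquad\text{where }\ell^1_v=r_i,\quad\ell^2_v=c_j\oplus\eta,\quad\ell^3_v=r_i\eta. \tag{3}$$

Only $O(k)$ distinct functions $\ell_v^1,\ell_v^2,\ell_v^3$ occur. We add them to the circuit as gates.

*The graph.* The standard reduction from satisfiability to 3-coloring [7] turns a circuit into a graph $Q$ of linear size. This graph has a triangle $\mathsf T,\mathsf F,\mathsf N$, and a node adjacent to $\mathsf N$ for every input and every gate. Read the colors of $\mathsf T$ and $\mathsf F$ as $1$ and $0$. Then the proper 3-colorings induce on these nodes exactly the computations of the circuit.

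For each gate $\ell$, add two nodes $\hat\ell,\ell'$ that form a triangle with $\ell$. Join $\hat\ell$ to $\mathsf F$ and $\ell'$ to $\mathsf T$. Every coloring extends uniquely. The node $\hat\ell$ receives the color of $\mathsf N$ if $\ell=1$, and the color of $\mathsf T$ if $\ell=0$.

The graph $G$ has node set $(V(Q)\times\{1,2,3\})\cup C$. The three copies of a node of $Q$ form a triangle, and $(u,a)$ is joined to $(u',a)$ whenever $uu'$ is an edge of $Q$. Each $v\in C$ is joined to

$$(\mathsf T,1),\quad(\ell^1_v,1),\quad(\ell^2_v,1),\quad(\hat\ell^3_v,1).$$

Choose $k$ maximal such that $G$ has at most $n$ nodes, and pad with isolated nodes. Then $n=2k^2+k\log^{O(1)}k$. For large $n$, there are at most $5n$ edges, and $W/n\ge n^{n/2}2^{-O(n)}$.

A proper coloring $f$ of $Q$ gives the stable set $\{(u,f(u)):u\in V(Q)\}$. A node $v\in C$ can be added to it if and only if

$$f(\mathsf F)=1\text{ and }\ell^1_v\ell^2_v=1,\qquad\text{or}\qquad f(\mathsf N)=1\text{ and }\ell^3_v=0. \tag{4}$$

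*The point is infeasible.* Suppose a random stable set contains each node with probability $\frac13$. Almost surely, it contains exactly one copy of every node of $Q$. It thus defines a random coloring, a random computation, and a random $\tau\in T$. Each of $\mathsf T,\mathsf F,\mathsf N$ has color $1$ with probability $\frac13$. Let $\mathbb E_{\mathsf T},\mathbb E_{\mathsf F},\mathbb E_{\mathsf N}$ denote expectation conditioned on these events. The probabilities of $(\ell,1)$ and $(\hat\ell,1)$ give

$$\mathbb E_{\mathsf T}[\ell]+\mathbb E_{\mathsf F}[1-\ell]=1\quad\text{and}\quad\mathbb E_{\mathsf N}[\ell]+\mathbb E_{\mathsf T}[1-\ell]=1.$$

Hence, $\mathbb E_{\mathsf N}[\ell]=\mathbb E_{\mathsf F}[\ell]$ for every gate. By (4) and (3), each $v\in C$ satisfies

$$1\le\mathbb E_{\mathsf F}[\ell^1_v\ell^2_v]+\mathbb E_{\mathsf N}[1-\ell^3_v]=1+\sigma_v\mathbb E_{\mathsf F}[\tau_v].$$

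This implies $\mathbb E_{\mathsf F}[w^\top\tau]\le0$, contradicting Lemma 9(a).

*Cuts have large coefficients.* Given $\tau\in T$, take a coloring that computes $\tau$, and consider the three cyclic shifts of its colors. Extend the three stable sets by all nodes allowed by (4), and put each isolated node into one of them. By (3), their average has entry $\frac13(1+\sigma_v\tau_v)$ at $v\in C$, and entry $\frac13$ elsewhere.

If $a^\top x\le b$ is valid and cuts off $\frac13\mathbf1$, we thus have $\sum_{v\in C}a_v\sigma_v\tau_v<0$ for all $\tau\in T$. Lemma 9(b), applied to $(-\sigma_va_v)_{v\in C}$, gives $0<W|a_*|\le n\|a\|_\infty$. $\square$

### 2.3. Lower Bounds for Wild Languages

It remains to reproduce these graphs in an arbitrary wild language without leaving the lattice.

*Proof of Theorem 4(ii).* The upper bound was noted after Definition 1. Let $G$ be as in Proposition 8, and obtain $G^+$ by adding a node $o$ adjacent to all others. Put $\bar x_o=1-\frac3\lambda$ and $\bar x_v=\frac1\lambda$ for $v\ne o$. This point has entries in $\mathcal L_\lambda$ and satisfies all edge inequalities.

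In a convex combination of stable sets giving $\bar x$, the sets other than $\{o\}$ would average to $(\frac13\mathbf1,0)$. So $\bar x\notin\operatorname{STAB}(G^+)$. Moreover, $\bar x$ is a convex combination of $(\frac13\mathbf 1,0)$ and $\chi(\{o\})$. A valid inequality that cuts off $\bar x$ therefore cuts off $(\frac13\mathbf 1,0)$, and the bound of Proposition 8 applies to it.

Let $\{t^0,t^1,t^2\}$, with variables $i,j$, be a conflict witnessing that $\Gamma$ is wild, and let $\Psi$ be its formula. The edge $(t^1,t^2)$ gives $(t^1_i,t^0_i)\approx(t^0_j,t^2_j)$. Hence, there is a sequence of distinct pairs

$$(t^0_i,t^1_i)=(a_0,b_0),\ (a_1,b_1),\ \dots,\ (a_m,b_m)=(t^0_j,t^2_j),$$

possibly with $m=0$, with the following property. For $1\le l\le m$, some formula $\Psi_l$ has adjacent solutions $y^l,z^l$ between which one variable changes from $a_{l-1}$ to $b_{l-1}$ and another from $a_l$ to $b_l$.

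We construct a formula $\Phi$ together with an affine map $\varphi$ from $\mathbb R^{V(G^+)}$ to the space of its encodings.

- For each node $v$, introduce variables $v_0,\dots,v_m$. The point $\varphi(x)$ gives $v_l$ weight $1-x_v$ on $a_l$ and weight $x_v$ on $b_l$.
- For each node $v$ and each $l\ge1$, add a copy of $\Psi_l$ whose two distinguished variables are $v_{l-1}$ and $v_l$. On this copy, $\varphi(x)=(1-x_v)e(y^l)+x_ve(z^l)$.
- For each edge $uv$, oriented arbitrarily, add a copy of $\Psi$ with $i=u_0$ and $j=v_m$. On this copy, $\varphi(x)=(1-x_u-x_v)e(t^0)+x_ue(t^1)+x_ve(t^2)$.

All other variables of the copies are new. The definitions of $\varphi$ agree on shared variables. Its constant part is integral and its linear part is ternary. It maps stable sets to encodings of solutions, and $\varphi(\bar x)$ has entries in $\mathcal L_\lambda$.

Suppose $\varphi(\bar x)$ is the mean of the encoding of a random solution of $\Phi$. On each copy, this mean lies in the chosen edge or triangle. Since these are faces, the random solution almost surely lies in them too. For each node $v$, either all $v_l$ then take value $a_l$, or all take value $b_l$. By the triangles, the nodes of the second kind form a stable set. Its mean is $\bar x$, a contradiction.

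Thus, every $\frac1\lambda$-relaxation for $\Phi$ with integral matrix has a row $h^\top p\le\delta$ that cuts off $\varphi(\bar x)$. The inequality $h^\top\varphi(x)\le\delta$ is valid for $\operatorname{STAB}(G^+)$ and cuts off $\bar x$. Its coefficients are integers of absolute value at most $\|h\|_1$. Hence, $\|h\|_1\ge n^{n/2}2^{-O(n)}$.

Since $G^+$ has at most $6n$ edges, $\Phi$ has $O(n)$ variables, with a constant depending only on $\Gamma$. Adding unconstrained variables yields the assertion for every sufficiently large number of variables. $\square$

### 2.4. Special Cases and Examples

**Remark 10.** An edge or triangle remains a face if we identify variables that agree on all its vertices. In Definition 2, it thus suffices to consider formulas with at most $|D|^3$ variables. In particular, tameness is decidable for finite languages.

**Corollary 11.** *A language over $\{0,1\}$ is tame if and only if all its relations are closed under componentwise minimum and maximum, or all its relations are conjunctions of conditions $x_u=0$, $x_u=1$, $x_u=x_v$ and $x_u\ne x_v$.*

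*Proof.* Over $\{0,1\}$, every triangular face is a conflict when suitably labeled. So $\Gamma$ is tame if and only if $(0,1)\not\approx(1,0)$ or no definable set has a triangular face.

The first condition follows from closure under minimum and maximum by Example 3. Conversely, it makes the arcs $(v,0,1)$ a union of classes, and likewise the arcs $(v,1,0)$. Closure then follows from Lemma 5.

The four listed conditions define products of segments, which have no triangular faces. Conversely, let $X$ have no triangular face. By Lemma 7, the sets of variables changed by edges partition the non-constant variables. At each solution, some edge changes any given non-constant variable. Since the graph of $X$ is connected, $X$ consists of all vectors obtained from one solution by flipping parts of this partition. $\square$

For $D=\{0,1\}$, we can also regard $X$ itself as a binary set. Substituting $p_{v,0}=1-p_{v,1}$ shows $\kappa_\lambda(e(X))\le\kappa_\lambda(X)\le2\kappa_\lambda(e(X))$.

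**Example 12.** Each of the constraints $x+y\le1$, $x+y+z=1$, $z=xy$ and $z=x\oplus y$ is wild on its own. So stable sets, set partitioning, graphs of bilinear terms and binary linear codes all need coefficients $n^{\Theta(n)}$ in the worst case, for every $\lambda\ge3$.

## 3. Half-Integral Relaxations of Binary Sets

We now turn to $\lambda=2$. Throughout this section, $D=\{0,1\}$, and we regard definable sets as subsets of $\{0,1\}^n$. A binary set is *bijunctive* if it is described by clauses with at most two literals. It is *affine* if it is described by linear equations over $\mathrm{GF}(2)$. Both properties are preserved by conjunctions and coordinate projections [14].

**Theorem 13.** *Let $\Gamma$ be a language over $\{0,1\}$.*

*(i) If all relations are bijunctive, or all are affine, then $\kappa_2(X)=1$ whenever $X$ is a definable set or a projection of one.*

*(ii) Otherwise, the maximum of $\kappa_2(X)$ over all projections $X\subseteq\{0,1\}^n$ of definable sets is $n^{\Theta(n)}$. If, in addition, each relation is the set of binary solutions of one linear inequality, the same holds without projections.*

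For the lower bound, we first move the point of Proposition 8 to the center of the cube.

**Lemma 14.** *For all large $n$, there is a set $Y\subseteq\{0,1\}^{n+7}$, described by clauses of two or three negative literals, such that $\frac12\mathbf1\notin\operatorname{conv}(Y)$ and every valid inequality that cuts off $\frac12\mathbf1$ has $\rho$-value at least $n^{n/2}2^{-O(n)}$.*

*Proof.* Let $G=(V,E)$ be as in Proposition 8. Use variables $x_v$ for $v\in V$ and $s,s',a,a',y_1,y_2,y_3$. Forbid that all variables in any of the following sets equal $1$:

$$\{s,s'\},\quad\{a,a'\},\quad\{s,y_1,a\},\quad\{y_2,y_3,a'\},$$

$$\{s,x_u,x_v\}\ \ (uv\in E),\qquad\{s',y_i,x_v\}\ \ (i\in\{1,2,3\},\ v\in V).$$

Suppose a random element of $Y$ has mean $\frac12\mathbf1$. Then $s+s'=a+a'=1$ almost surely. If $s=1$, not all $y_i$ equal $1$. So some $i$ has $\mathbb E[y_i\mid s=1]\le\frac23$, and hence $\mathbb E[y_i\mid s=0]\ge\frac13$. For every $v$, this gives $\mathbb E[x_v\mid s=0]\le\frac23$, and hence $\mathbb E[x_v\mid s=1]\ge\frac13$. But $x$ is a stable set if $s=1$. Since $\operatorname{STAB}(G)$ is down-closed, it would contain $\frac13\mathbf1$, a contradiction.

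For every stable set $x$, the following six vectors $(x;ss';aa';y_1y_2y_3)$ lie in $Y$:

$$(x;10;10;011),\quad(x;10;01;101),\quad(x;10;01;110),$$

$$(\mathbf0;01;10;111),\quad(\mathbf1;01;10;000),\quad(\mathbf1;01;01;000).$$

Their average is $(\frac12x+\frac13\mathbf1;\frac12\mathbf1)$. Substituting this expression into a valid inequality that cuts off $\frac12\mathbf1$ gives a valid inequality for $\operatorname{STAB}(G)$ that cuts off $\frac13\mathbf1$. The ratios of the coefficients of $x$ are unchanged. $\square$

*Proof of Theorem 13.* (i) Let $\bar x\notin\operatorname{conv}(X)$ be half-integral, and let $J:=\{v:\bar x_v=\frac12\}$. We find a ternary inequality that cuts it off.

First, let $X$ be bijunctive. We may assume that $\bar x$ satisfies the inequalities of the clauses. Each clause is then satisfied by an integral entry of $\bar x$, or it has the form $\ell\vee\ell'$ on two variables of $J$. Consider the equations $\ell+\ell'=1$ for the clauses of the second kind. A binary solution and its complement on $J$ would give two points of $X$ with midpoint $\bar x$. So there is no binary solution, and some cycle of these equations already has none. The sum of the slacks $\ell+\ell'-1$ along this cycle is at least $1$ on $X$, and it is $0$ at $\bar x$. Its coefficients lie in $\{0,\pm2\}$, so we can divide by $2$.

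Next, let $X$ be affine, and let $X'$ be the set of its points that agree with $\bar x$ outside $J$. If $X'$ is non-empty and no variable in $J$ is constant on it, then its barycenter is $\bar x$. Hence, the integral entries of $\bar x$, together with a value for at most one variable of $J$, form a partial assignment with no extension in $X$. The inequality requiring Hamming distance at least $1$ from this assignment is ternary and cuts off $\bar x$.

(ii) We first show that $\Gamma$, together with the constants $0$ and $1$, expresses a clause on three distinct variables. With projections, this is a consequence of Post's classification [13], see [2]: a language that contains both constants and is neither bijunctive nor affine expresses $x\vee y\vee z$ or $\neg x\vee\neg y\vee\neg z$ by conjunction and projection.

For linear inequalities, take a relation that is not bijunctive. After complementing variables, it is a knapsack set with a minimal cover of size at least three. Fix the variables outside the cover to $0$ and all but three inside it to $1$. This leaves a clause, and no projection is needed.

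Exchanging $0$ and $1$ throughout does not affect $\kappa_2$. So we may assume that the clause is $\neg x\vee\neg y\vee\neg z$ or $\neg x\vee\neg y\vee z$. We represent the constants by two additional variables, and pass to the face on which they equal $0$ and $1$.

The first clause expresses the set $Y$ of Lemma 14 directly. For the second, give each variable $z$ a partner $z'$, impose $\neg z\vee\neg z'\vee0$, and replace each clause $\neg x\vee\neg y\vee\neg z$ by $\neg x\vee\neg y\vee z'$. Then pass to the face on which $z+z'=1$ for all $z$.

In both cases, we obtain a set $X$ with $O(n)$ coordinates. A face of $\operatorname{conv}(X)$ is the image of $\operatorname{conv}(Y)$ under the map that appends the constants and, if needed, the complements. The image of $\frac12\mathbf1$ is half-integral and lies in the affine hull of this face, but not in the face. Thus, it has to be cut off. Pulling a cut back to $Y$ at most doubles its largest coefficient, so $\kappa_2(X)\ge n^{n/2}2^{-O(n)}$. Padding and the general upper bound complete the proof. $\square$

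**Example 15.** Part (ii) fails for general languages if projections are not allowed. Let $X=\{x\in\{0,1\}^n:Ax=b\}$, and let $\bar x$ be a half-integral solution of the equations. If some $x\in X$ agrees with the integral entries of $\bar x$, then $2\bar x-x\in X$, and so $\bar x\in\operatorname{conv}(X)$. Otherwise, a Hamming distance inequality cuts off $\bar x$. Thus, all sets definable from $x+y+z=1$ have $\kappa_2\le3$, although this relation is neither bijunctive nor affine.

## 4. Conclusions and Outlook

For (Q1), we have classified all languages over finite domains, in the assignment encoding and for $\lambda\ge3$. If coefficients $n^{o(n)}$ suffice for one such $\lambda$, then the ternary inequalities (1) already describe all integer hulls. The lower bounds need no knowledge of facets. They use one triangular face and finitely many edges, in line with the suggestion in [9] to derive coefficient bounds from low-dimensional faces.

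For (Q2), consider Boolean languages with projections allowed. Tame languages are bijunctive, and the two forms in Corollary 11 are preserved by projections. Theorems 4 and 13 thus show that large coefficients first become necessary at $\lambda=2$, at $\lambda=3$, or never. Conflicts among three variables, conflicts between two variables, and precedences are examples of the three cases.

The case $\lambda=2$ remains open for larger domains, and for arbitrary Boolean languages without projections. Example 15 shows that further easy cases occur there. We have also not determined the best constant in the exponent for each wild language.
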